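\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hLB}{\widehat{LB}}
\newcommand{\eps}{\varepsilon}

\title{Partially Identified Heterogeneous Treatment Effects with Selection:\\ Uniform, Finite-Sample and Efficient Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inference on type-specific treatment effects in a sample selection model with an exclusion restriction. Sun, Zhao and Poskitt (2024) state that trimming estimators of the bounds are asymptotically normal. We replace that theorem with an approximation whose explicit error bound holds for every sample size, every bounded outcome distribution and every type proportion, and we show exactly when the limit is a centered normal. We then find the worst-case error of the usual one-sided confidence bound of nominal size $\alpha\le0.1$. It is exactly $3\alpha/2$ for the always-working type, which is the case of Lee bounds, and exactly $2\alpha$ for the type that leaves work when young children are present. Replacing the critical value 1.645 by 1.834 and 1.960, respectively, therefore restores uniform asymptotic validity. Finally, we construct confidence sets that are valid in every finite sample, asymptotically exact even when normality fails, and efficient when it holds.
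\end{abstract}

\section{Introduction}

In this study we extend the inference theory for bounds under sample selection in two directions. The first is to describe the sampling error of the estimated bounds with no smoothness condition on the outcome and no lower limit on the proportion of the type under study. The second is to turn that description into confidence statements with guaranteed coverage.

Our starting point is Sun, Zhao and Poskitt (2024), henceforth SZP. They treat gender as a treatment, use the presence of young children as an instrument for employment, and divide the population into five types. They bound the average treatment effect (ATE) for each type by trimming, and their Theorem 3.1 states that the estimated bounds are consistent and asymptotically normal. The statement puts no condition on wages other than boundedness, but its proof needs a wage density that is positive at the trimming point, as well as fixed type proportions. Both requirements matter. Reported wages are heaped at round values, and some of the proportions that SZP estimate are close to zero.

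The trimming approach goes back to Horowitz and Manski (1995) and Zhang and Rubin (2003). Lee (2009) proves asymptotic normality for a fixed continuous distribution, and Semenova (2025) extends his analysis to rich covariates. Heiler, Kaufmann and Veliyev (2024) obtain regular inference on smoothed outer bounds. Semenova, Khandamiryan and Korobka (2026) estimate sharp bounds efficiently without monotonicity. They keep the target proportion away from zero, and work with continuous, strictly increasing outcome distributions or, under separate conditions, with finitely supported outcomes. Ji, Lei and Spector (2023) combine weak duality with sample splitting to obtain uniform asymptotic validity. These recent papers allow continuous covariates, which we do not. In return we cover all outcome distributions and all proportions at once, and we give finite-sample guarantees.

Our problem also belongs to the literature on nondifferentiable parameters. Stigler (1973) showed that a trimmed mean with fixed trimming fractions is asymptotically normal exactly when the trimming quantiles are unique. Fang and Santos (2019) and Namkoong (2026) recalibrate inference by estimating a directional derivative, and Chernozhukov, Lee and Rosen (2013) and Andrews and Soares (2010) do so by selecting nearly binding inequalities. Unlike these authors, we also determine how far the \emph{uncorrected} procedure can fail. Our finite-sample construction borrows moment selection from this literature, the allowance for a failed first step from Berger and Boos (1994) and Romano, Shaikh and Wolf (2014), and the treatment of a ratio from Fieller (1954). The goal of combining finite-sample validity with efficiency is that of Romano and Wolf (2000), who achieve it for a bounded mean.

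We obtain three main results. Firstly, the estimation error is a convex function of two sample averages, up to a remainder of order $N^{-3/4}$, where $N$ is the smallest cell size. The constant is universal and the exponent is optimal (Theorem \ref{thm:1}). This gives the conclusion of SZP where it is true and the correct limit where it is not.

Secondly, we compute the exact asymptotic size of the usual confidence bound over all outcome distributions (Theorem \ref{thm:2}). A nominal 95\% bound has worst-case coverage 92.5\% or 90\%, depending on the type. The proof solves a variational problem over convex functions. The result yields a correction that needs no tuning parameter, resampling or sample splitting.

Thirdly, we give a confidence set that is valid at every sample size under boundedness alone and loses nothing to first order (Theorem \ref{thm:3} and Proposition \ref{prop:opt}). To our knowledge, neither the second nor the third result was previously available, even for the original bounds of Lee (2009).

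The paper proceeds as follows. Section 2 sets out the model and the sharp bounds. Section 3 contains the results on estimation and inference. Section 4 tightens the bounds under mean dominance, and Section 5 concludes. Proofs are in the Appendix.

\section{The Basic Model}

Let $D$ and $Z$ be a binary treatment and a binary instrument. The potential outcomes are $Y^*(d)=\psi(d,U)$, selection is $S=S(D,Z)$, and we observe $(D,Z,S,Y)$ with $Y=SY^*(D)$. In the gender gap example, $D=1$ for men, $Z=1$ when young children are present, $S$ is employment and $Y$ is the log wage. With covariate groups, everything below applies within a group. We maintain the assumptions of SZP.

\begin{asu} $(D,Z)$ is independent of $(U,V)$. \end{asu}
\begin{asu} $S(d,z)=1[V<h(d,z)]$, where $V$ is uniform on $(0,1)$. \end{asu}
\begin{asu} $S(1,z)\ge S(0,z)$ for $z=0,1$. \end{asu}
\begin{asu} $S(0,0)\ge S(0,1)$ and $S(1,1)\ge S(1,0)$. \end{asu}
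\begin{asu} $Y^*(0)$ and $Y^*(1)$ lie in a known bounded interval, rescaled to $[0,1]$. \end{asu}

\subsection{Types and Their Proportions}

For each cell $c=dz$, define
\[
\mu_c(B)=\Pr(S=1,\,Y\in B\mid D=d,Z=z),\qquad p_c=\mu_c([0,1])=h(d,z),
\]
and write $\mu[f]=\int f\,d\mu$. The assumptions give $p_{01}\le p_{00}\le p_{10}\le p_{11}$. These thresholds cut the range of $V$ into five intervals, which are Types 1, 2, 4, 12 and 16 of SZP, in that order. Type 16 never works and we set it aside. Table \ref{tab} assigns to each other type a signed measure $\nu_T$ and a function $b_T$. The proportion of Type $T$ is $\pi_T=\nu_T[1]$. We always assume $\pi_T>0$ for the type under study.

\begin{table}[!htbp]
\centering
\begin{tabular}{cccc}
\hline
Type $T$ & Works in cells & $\nu_T$ & $b_T(y)$\\ \hline
1 & $01,00,10,11$ & $\mu_{01}$ & $-y$\\
2 & $00,10,11$ & $\mu_{00}-\mu_{01}$ & $-y$\\
4 & $10,11$ & $\mu_{10}-\mu_{00}$ & $-1$\\
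12 & $11$ & $\mu_{11}-\mu_{10}$ & $y-1$\\ \hline
\end{tabular}
\caption{Types and the ingredients of their lower bounds}\label{tab}
\end{table}

\subsection{Derivation of Bounds}

Let $F(y)=\mu_{10}([0,y])$. For every real $u$, let $Q(u)=\inf\{y\in[0,1]:F(y)\ge u\}$, with $\inf\emptyset=1$, and
\begin{equation}\label{eq:Lam}
\Lambda(u)=\int_0^uQ(v)\,dv=\int_0^1(u-F(y))_+\,dy=\max_{t\in[0,1]}\{tu-\mu_{10}[(t-y)_+]\}.
\end{equation}
The last expression is that of Rockafellar and Uryasev (2000). Its maximizers form the interval $[Q(u),Q(u+)]$, where $Q(u+)$ is the right limit.

\begin{proposition}\label{prop:id}
Four sub-probability measures on $[0,1]$ arise under Assumptions 1--5 if and only if $\mu_{01}\le\mu_{00}$, $\mu_{10}\le\mu_{11}$ and $p_{00}\le p_{10}$. The identified set for $\theta_T=E(Y^*(1)-Y^*(0)\mid\text{Type }T)$ is $[LB_T,UB_T]$, where
\[
LB_T=\frac{\Lambda(\pi_T)+\nu_T[b_T]}{\pi_T}\quad(T=1,2,4),\qquad LB_{12}=\frac{\nu_{12}[b_{12}]}{\pi_{12}},
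\]
and $-UB_T$ is the value of $LB_T$ when $Y$ is replaced by $1-Y$.
\end{proposition}

The proposition combines standard trimming with the differencing argument of Imbens and Rubin (1997). It differs from SZP in three respects. Intersecting over the values of $Z$ is unnecessary, because trimming in cell 10 is already sharp. The treated mean of Type 12 is point identified, so no trimming is needed for that type. Lastly, $\Lambda$ splits an atom at the trimming point, as validity requires. For example, if men's wages are Bernoulli$(1/2)$ and $\pi_1/p_{10}=3/4$, the sharp lower bound on the treated mean of Type 1 is $1/3$, whereas the mean of wages at or below the $3/4$ quantile is $1/2$.

\section{Estimation and Inference}

We fix a type and drop the subscript $T$. Results are stated for lower bounds, and upper bounds follow on replacing $Y$ by $1-Y$. The sample is i.i.d.\ of size $n$. We condition on the cell sizes $n_c$ and put $N=\min_cn_c\ge1$. A hat denotes the quantity computed from the empirical measures $\hat\mu_c$. For Type 12 we set $Q=\hat Q=\Lambda=\hat\Lambda=0$ and restrict $t$ to $0$ in what follows.

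For $\theta\in[-1,1]$, define
\[
m(t,\theta)=\nu[b+t-\theta]-\mu_{10}[(t-y)_+]=\sum_c\mu_c[f_{c,t}],\qquad M(\theta)=\max_tm(t,\theta)=\pi(LB-\theta).
\]
Here $f_{c,t}$, which also depends on $\theta$, collects the terms integrated against $\mu_c$. The sample maximum $\hat M(\theta)$ is attained at $\hat t=\hat Q(\hat\pi)$. The estimator and the covariance estimator are
\begin{equation}\label{eq:est}
\hLB=\frac{\hat\Lambda(\hat\pi)+\hat\nu[b]}{\hat\pi},\qquad
\hat v_\theta(t,t')=\sum_c\frac{\hat\mu_c[f_{c,t}f_{c,t'}]-\hat\mu_c[f_{c,t}]\,\hat\mu_c[f_{c,t'}]}{n_c}.
\end{equation}
We set $\hLB=-1$ if $\hat\pi\le0$. Otherwise $\hat M(\theta)=\hat\pi(\hLB-\theta)$. Let $\hat s(\theta)^2=\hat v_\theta(\hat t,\hat t)$ and $\widehat{SE}=\hat s(\hLB)/\hat\pi$.

For Types 1, 2 and 4 with continuous wages and fixed $0<\pi<p_{10}$, $\hLB$ is within $O_p(1/N)$ of the estimator of SZP for $Z=0$.\footnote{For Type 4 we use the known range of Assumption 5, where SZP substitute sample extremes.} For Type 1, $\widehat{SE}$ is the delta-method standard error of Lee (2009). For Type 2 it also includes the covariance between the trimmed mean and the untreated mean, both of which depend on $\hat\pi_2$. That covariance is absent from the variance in SZP.

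\subsection{Asymptotic Properties}

The observations in cell 10 can be generated from i.i.d.\ uniform variables $R_i$ by $S_i=1[R_i\le p_{10}]$ and $Y_i=S_iQ(R_i)$. Let $\Gamma$ be the empirical distribution function of the $R_i$, and define the mean-zero variables
\[
A_\theta=\hat\nu[b-\theta]+\frac1{n_{10}}\sum_iQ(R_i)1[R_i\le\pi]-M(\theta),\qquad H=\hat\pi-\Gamma(\pi).
\]
Thus $H$ is the error in the amount of trimming. For Type 12 the $R_i$ are not used: we omit the sum and set $H=0$. Let $\omega=24\sqrt{32+2\log_2N}/N$.

\begin{theorem}[Uniform Approximation and Limit Distribution]\label{thm:1}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item[(a)] For all cell sizes, all distributions and all $\theta\in[-1,1]$,
\begin{equation}\label{eq:main}
E\big|\hat M(\theta)-M(\theta)-\{A_\theta+\Lambda(\pi+H)-\Lambda(\pi)\}\big|\le1.2\,N^{-3/4}.
\end{equation}
The exponent $3/4$ cannot be increased. On a suitable probability space, \eqref{eq:main} also holds with $(A_\theta,H)$ replaced by a centered normal vector with the same covariance, if $\omega$ is added to the right side.
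\item[(b)] $\hLB-LB=O_p(1/(\pi\sqrt N))$ along every sequence of distributions with $\pi\sqrt N\to\infty$.
\item[(c)] Fix the distribution and let $n_c/n\to e_c>0$. Then $\sqrt n(A_{LB},H)$ has a centered normal limit $(\mathsf A,\mathsf H)$, and
\begin{equation}\label{eq:lim}
\sqrt n(\hLB-LB)\to^d\pi^{-1}\max\{\mathsf A+Q(\pi)\mathsf H,\ \mathsf A+Q(\pi+)\mathsf H\}.
\end{equation}
If $Q(\pi)=Q(\pi+)$, the limit is $\mathcal N(0,\sigma^2)$ with $\sigma^2=\Var(\mathsf A+Q(\pi)\mathsf H)/\pi^2$, and $n\widehat{SE}^2\to^p\sigma^2$. If $Q(\pi)<Q(\pi+)$ and $0<p_c<1$ for all $c$, the limit has a strictly positive mean.
\end{enumerate}
\end{theorem}

Part (c) is the counterpart of Stigler's (1973) theorem for estimated trimming. No density is needed, and the trimming point may lie inside an atom. It also shows that Theorem 3.1 of SZP needs an extra condition. If wages in cell 10 are uniform on $[0,1/3]\cup[2/3,1]$ and $\pi_1=p_{10}/2$, their assumptions can all hold while the limit has positive mean.

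A limit for each fixed distribution says little about coverage. The function $\Lambda$ can bend sharply within $N^{-1/2}$ of $\pi$, as it does with heaped wages. Part (a) applies in that case too, and it is the basis for the next result.

\subsection{The Exact Size of the Usual Confidence Bound}

Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. Consider a sequence of distributions satisfying Assumptions 1--5, together with values $\theta_n$ in their identified sets. We call the sequence \emph{nondegenerate} if $n_c/n\to e_c>0$ and the smallest eigenvalue of the covariance matrix of $\sqrt n(A_{\theta_n},H)$ stays away from zero. For Types 1 and 2, the eigenvalue condition holds whenever $p_{01}$ stays away from $0$ and $1$ and the variance of observed wages in cell 01 stays away from $0$. It then places no restriction on men's wages.

\begin{theorem}[Exact Asymptotic Size]\label{thm:2}
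Let $0<\alpha\le0.1$ and $T\in\{1,2,4\}$.
\begin{enumerate}
\item[(a)] Taking the supremum over nondegenerate sequences with $\theta_n=LB$ and $\pi\sqrt n\to\infty$,
\[
\sup\ \limsup_{n\to\infty}\Pr\big(\hLB-z_\alpha\widehat{SE}>LB\big)=
\begin{cases}3\alpha/2,&T=1,4,\\ 2\alpha,&T=2.\end{cases}
\]
The supremum is unchanged if only fixed distributions are allowed.
\item[(b)] Along every nondegenerate sequence, however fast $\pi$ tends to zero,
\[
\limsup_{n\to\infty}\Pr\big(\hat M(\theta_n)>z_\alpha\hat s(\theta_n)\big)\le2\alpha .
\]
\end{enumerate}
\end{theorem}

By part (a), the smallest constant critical values that give uniform 95\% coverage are $z_{1/30}=1.834$ for Types 1 and 4 and $z_{1/40}=1.960$ for Type 2. The Type 1 calculation uses only cells 01 and 10, so it applies to ordinary Lee bounds. As in Imbens and Manski (2004), the same values give two-sided coverage of the ATE when $\pi\sqrt n(UB-LB)\to\infty$, since the ATE can then be near only one endpoint.

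Part (b) handles a proportion that cannot be distinguished from zero. The set $\{\theta:\hat M(\theta)\le1.960\,\hat s(\theta)\}$ is a one-sided 95\% confidence set, and it is found by solving a quadratic equation.

\subsection{Finite-Sample Confidence Sets}

The larger critical values are unnecessary when $Q$ is continuous at $\pi$. We now adapt to this and also remove the nondegeneracy condition. Fix $\alpha\in(0,1/2)$ and put
\[
\beta=\frac{\alpha}{16\sqrt N},\qquad \eps=\sqrt{\frac{\log(8/\beta)}{2N}},\qquad
\rho=\frac{\omega}{\sqrt\beta}+23\sqrt{\frac{\eps\log(1/\beta)}{N}},\qquad \hat t_\pm=\hat Q(\hat\pi\pm6\eps).
\]
Note that $\rho=O((\log N/N)^{3/4})$. Let $\hat q_a(\theta)$ be the $1-a$ quantile of the larger coordinate of a centered bivariate normal vector with covariances $\hat v_\theta(t,t')$, $t,t'\in\{\hat t_-,\hat t_+\}$. Use primes for quantities computed from $1-Y$. Set $\hat a=\alpha$ if $\hat W=-\hat M(0)-\hat M'(0)$ exceeds $36\eps$, and $\hat a=\alpha/2$ otherwise. Here $\hat W$ estimates $\pi(UB-LB)$. The confidence set is
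\[
CS=\big\{\theta\in[-1,1]:\ \hat M(\theta)\le\hat q_{\hat a-4\beta}(\theta)+\rho,\ \ \hat M'(-\theta)\le\hat q'_{\hat a-4\beta}(-\theta)+\rho\big\}.
\]
For any set $C$, let $\mathrm{ex}(C)$ be the supremum of the distance from a point of $C$ to $[LB,UB]$, with $\mathrm{ex}(\emptyset)=0$.

\begin{theorem}[Finite-Sample Validity]\label{thm:3}
Let Assumptions 1--5 hold and $T\in\{1,2,4,12\}$.
\begin{enumerate}
\item[(a)] For all cell sizes, all distributions and all $\theta\in[LB,UB]$, $\Pr(\theta\in CS)\ge1-\alpha$.
\item[(b)] $E\,\mathrm{ex}(CS)\le C_\alpha\min\{1,1/(\pi\sqrt N)\}$, where $C_\alpha$ depends only on $\alpha$.
\item[(c)] Fix a distribution with $-1<LB<UB$ and let $n_c/n\to e_c>0$. If $q$ is the $1-\alpha$ quantile of the limit in \eqref{eq:lim}, then
\[
\inf CS=\hLB-q/\sqrt n+o_p(n^{-1/2}).
\]
If that limit is not constant, $\Pr(LB\in CS)\to1-\alpha$. If $Q(\pi)=Q(\pi+)$, then $q=z_\alpha\sigma$.
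\item[(d)] Suppose the covariance matrices of $\sqrt N(A_\theta,H)$ and $\sqrt N(A'_{-\theta},H')$ have eigenvalues at least $\lambda>0$. If $\rho$ is replaced by $0$, the coverage in (a) is at least $1-\alpha-O(\sqrt N\rho)$, with a constant depending only on $\alpha$ and $\lambda$.
\end{enumerate}
\end{theorem}

The constants in $\rho$ have not been optimized and are too large to be useful at survey sample sizes. For applied work we recommend Theorem \ref{thm:2} or the version in part (d). Apart from these constants, there is little room for improvement.

\begin{proposition}[Optimality]\label{prop:opt}
Let $C_n$ be any confidence set with the property in Theorem \ref{thm:3}(a).
\begin{enumerate}
\item[(a)] Fix a distribution as in Theorem \ref{thm:3}(c) with $Q(\pi)=Q(\pi+)$ and $\sigma>0$. Suppose the model restrictions are slack: $p_{00}<p_{10}$, $\mu_{01}\le\eta\mu_{00}$ and $\mu_{10}\le\eta\mu_{11}$ for some $\eta<1$. Then, for every $x>0$,
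\[
\limsup_{n\to\infty}\Pr\big(\inf C_n>LB-x/\sqrt n\big)\le\Phi(x/\sigma-z_\alpha),
\]
where $\Phi$ is the standard normal distribution function. The set $CS$ attains this bound.
\item[(b)] Let $T=2$ and $n_c=N$ for all $c$. For every $\pi\in(0,1/4]$ there is a distribution with $\pi_2=\pi$ under which $E\,\mathrm{ex}(C_n)\ge\frac14\min\{1,1/(16\pi\sqrt N)\}$.
\end{enumerate}
\end{proposition}

\section{Further Assumptions and Tighter Bounds}

SZP also consider mean dominance across types, following Blanco, Flores and Flores-Lagunes (2013). For completeness we give the sharp bounds in that case. Write $a_T=E(Y^*(1)\mid\text{Type }T)$.

\begin{asu} $a_1\ge a_2\ge a_4\ge a_{12}$, and the untreated means of Types 4 and 12 do not exceed those of Types 1 and 2. \end{asu}

Recall that $a_{12}=\nu_{12}[y]/\pi_{12}$ is identified. With $\Lambda$ as in \eqref{eq:Lam}, put
\[
\bar a=\frac{\Lambda(p_{10})}{p_{10}},\qquad l(u)=\max\Big\{a_{12},\frac{\Lambda(u)}u\Big\},\qquad k(u)=\frac{p_{10}\bar a-u\,l(u)}{p_{10}-u}.
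\]

\begin{proposition}\label{prop:md}
Under Assumptions 1--6, with the four proportions positive, the identified sets for the treated means are
\[
a_1\in[\bar a,\ k(\pi_2+\pi_4)],\qquad a_2\in[l(\pi_2+\pi_4),\ k(\pi_4)],\qquad a_4\in[l(\pi_4),\ \bar a].
\]
The identified set for each ATE is obtained by subtracting the untreated mean. That mean is $\nu_T[y]/\pi_T$ for $T=1,2$. For $T=4,12$ it ranges freely between $0$ and the smaller of these two values.
\end{proposition}

With continuous wages, both ends of the interval for Type 2 are strictly tighter than in SZP. They retain the masses $\pi_2$ and $\pi_1$ in the lower and upper tails, whereas the ordering allows us to retain $\pi_2+\pi_4$ and $\pi_1+\pi_2$. The results of Section 3 concern the basic model and are not claimed for these bounds.

\section{Conclusion}

Trimming bounds can be estimated with guarantees that do not depend on the smoothness of wages or on the size of the type. The usual confidence bound is not uniformly valid, but its failure has an exact limit and is removed by a slightly larger critical value. Finite-sample validity can also be had with no first-order loss of efficiency. We have treated one covariate group at a time, and the exact size for bounds averaged over groups remains open.

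\small
\normalsize

\appendix
\section{Proofs}

\subsection{Observable Distributions and Sharp Bounds}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Let $\lambda^d_T(B)=\Pr(Y^*(d)\in B,\text{Type }T)$, a measure of mass $\pi_T$. By independence and Table \ref{tab},
\[
\lambda^0_1=\mu_{01},\qquad\lambda^0_2=\mu_{00}-\mu_{01},\qquad\lambda^1_1+\lambda^1_2+\lambda^1_4=\mu_{10},\qquad\lambda^1_{12}=\mu_{11}-\mu_{10}.
\]
Conversely, take any nonnegative measures of masses $\pi_T$ that solve these equations. Draw $V$, then draw $Y^*(d)$ from $\lambda^d_T/\pi_T$ given the type, all independently of $(D,Z)$. This reproduces the data. Solutions exist exactly under the stated restrictions, and they form a convex set.

The measures $\lambda^0_4$ and $\lambda^0_{12}$ are unrestricted, so their means range over $[0,1]$. If $\lambda\le\mu_{10}$ has mass $u$, then
\[
\lambda[y]=\int_0^1\{u-\lambda([0,y])\}\,dy\ge\int_0^1(u-F(y))_+\,dy=\Lambda(u).
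\]
Equality holds for the image under $Q$ of Lebesgue measure on $(0,u]$, and the rest of $\mu_{10}$ can be shared proportionally among the other two types. This gives $LB_T$. Reflection gives $UB_T$, and convexity gives the points in between.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:md}]
Let the lower group be $\{4\}$ or $\{2,4\}$, with mass $u$, and let the upper group be the rest of $\{1,2,4\}$. By the last display and the ordering, the lower group has mean at least $l(u)$. The upper group therefore has mean at most $k(u)$. Also $a_4\le\bar a\le a_1$, and $a_2$ lies between the mean of $\{2,4\}$ and the mean of $\{1,2\}$. All six bounds follow.

For sharpness, note that $l(u)\in[\Lambda(u)/u,\bar a]$. By convexity, some $\lambda\le\mu_{10}$ of mass $u$ has mean $l(u)$. Share $\lambda$ proportionally within the lower group and $\mu_{10}-\lambda$ within the upper group. The ordering holds because $k(u)\ge l(u)\ge a_{12}$, and the two choices of group attain four of the bounds. Sharing all of $\mu_{10}$ proportionally attains $\bar a$. The feasible set is convex, and no restriction links treated and untreated outcomes.
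\end{proof}

\subsection{Two Preliminary Lemmas}

At most three cells enter $m(t,\theta)$. By Table \ref{tab}, each $f_{c,t}$ is bounded by $2$ and is $1$-Lipschitz in $y$. Let $f^\circ_{c,t}$ equal $f_{c,t}$, except that in cell 10 the term $(t-Y)_+$ is replaced by the smaller quantity $(t-Y)1[R\le\pi]$. For Type 12 no replacement is made. Then $|Sf^\circ_{c,t}|\le2$, and the cell averages of $Sf^\circ_{c,t}$ add up to $M(\theta)+A_\theta+tH$. In particular,
\begin{equation}\label{eq:dom}
\hat M(\theta)=\hat m(\hat t,\theta)\le M(\theta)+A_\theta+\hat tH .
\end{equation}

\begin{lemma}\label{lem:couple}
For each $\theta\in[-1,1]$, $(A_\theta,H)$ can be coupled with a centered normal vector $(\tilde A,\tilde H)$ of the same covariance so that $\zeta=\sup_{t\in[0,1]}|A_\theta+tH-\tilde A-t\tilde H|$ satisfies $E\zeta^2\le\omega^2$.
\end{lemma}

\begin{proof}
Theorem 1 of Eldan, Mikulincer and Zhai (2020) states the following. If $X_1,\dots,X_j$ are i.i.d.\ centered vectors in $\mathbb R^d$ with $\|X_i\|\le B$, then the quadratic Wasserstein distance between $j^{-1/2}\sum X_i$ and the normal law with the same mean and covariance is at most $B\sqrt{d(32+2\log_2j)/j}$.

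Apply this independently in each cell to the centered version of $S(f^\circ_{c,0},f^\circ_{c,1})$, with $d=2$ and $B=4\sqrt2$.\footnote{For Type 12, use $f_{c,0}$ in both coordinates.} Each cell average is within $\omega/3$ of its normal counterpart in $L^2$. Add over the cells and note that the supremum defining $\zeta$ is attained at $t=0$ or $t=1$.
\end{proof}

For any $\eps>0$, let $\mathcal E$ be the event that $\sup_v|\Gamma(v)-v|\le\eps$ and $\sup_y|(\hat\mu_c-\mu_c)([0,y])|\le\eps$ for $c\ne10$. Since $\hat F=\Gamma\circ F$, the second bound then holds for $c=10$ too.\footnote{For Type 12, define $\mathcal E$ by the second bound for all four cells.} Massart (1990) shows that the empirical distribution function of $j$ observations has uniform error above $\eps$ with probability at most $2e^{-2j\eps^2}$. Hence $\Pr(\mathcal E^c)\le8e^{-2N\eps^2}$.

\begin{lemma}\label{lem:good}
On $\mathcal E$, for all $\theta\in[-1,1]$:
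\begin{enumerate}
\item[(i)] $|\hat M(\theta)-M(\theta)|\le9\eps$;
\item[(ii)] $Q(\pi+x-3\eps)\le\hat Q(\hat\pi+x)\le Q(\pi+x+3\eps)$ for all real $x$;
\item[(iii)] $|\hat v_\theta(t,t')-\Cov(A_\theta+tH,A_\theta+t'H)|\le132\eps/N$ for all $t,t'\in[Q(\pi-9\eps),Q(\pi+9\eps)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts gives $|(\hat\mu_c-\mu_c)[g]|\le(|g(1)|+\mathrm{Lip}(g))\eps$. This is at most $3\eps$ for $g=f_{c,t}$, which proves (i). Part (ii) follows from $|\hat\pi-\pi|\le2\eps$ and $|\hat F-F|\le\eps$.

For $g=f_{c,t}f_{c,t'}$ the bound is $8\eps$, and the product of the two means has error at most $12\eps$. So $\hat v_\theta$ is within $60\eps/N$ of its population version. In cell 10, $S(f^\circ_{10,t}-f_{10,t})$ lies in $[0,1]$. For the stated $t$ it vanishes unless $R$ is in $(\pi,\pi+9\eps)$, when $t\ge Q(\pi)$, or in $(\pi-9\eps,\pi]$, when $t<Q(\pi)$. Its mean is thus at most $9\eps$. Replacing $f$ by $f^\circ$ therefore changes the mean of the product and the product of the means by at most $36\eps$ each. This proves (iii).
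\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\emph{Part (a).} For Type 12 the remainder in \eqref{eq:main} is zero. For the other types, put $\Delta_y=F(y)-\pi$ and $\hat\Delta_y=\Gamma(F(y))-\Gamma(\pi)$. Since $Q(R_i)=\int_0^11[F(y)<R_i]\,dy$,
\[
\frac1{n_{10}}\sum_iQ(R_i)1[R_i\le\pi]=\int_0^1(-\hat\Delta_y)_+\,dy.
\]
By \eqref{eq:Lam}, $\hat\Lambda(\hat\pi)=\int_0^1(H-\hat\Delta_y)_+\,dy$ and $\Lambda(\pi+H)=\int_0^1(H-\Delta_y)_+\,dy$. The remainder in \eqref{eq:main} therefore equals
\[
\int_0^1\{\kappa(\hat\Delta_y)-\kappa(\Delta_y)\}\,dy,\qquad\kappa(x)=(H-x)_+-(-x)_+ .
\]
The function $\kappa$ is $1$-Lipschitz and is constant on each of $[|H|,\infty)$ and $(-\infty,-|H|]$. With $\delta=|\hat\Delta_y-\Delta_y|$, the integrand is thus at most $\delta\,1[|H|+\delta>|\Delta_y|]$ in absolute value.

Now $|\hat\Delta_y|$ is a binomial proportion, so $E\delta^2\le\min\{|\Delta_y|,1/4\}/N$. Also $H$ is a signed sum of at most three independent binomial proportions, so $EH^2\le3/(4N)$. If $\Delta_y=0$ then $\delta=0$. Otherwise the Cauchy--Schwarz and Markov inequalities give
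\[
E\,\delta\,1[|H|+\delta>|\Delta_y|]\le\sqrt{\frac{|\Delta_y|}N}\,\sqrt{\frac{\sqrt3+1}{2\sqrt N\,|\Delta_y|}}\le1.2\,N^{-3/4}.
\]
Integrating over $y$ proves \eqref{eq:main}. The slope of $\Lambda$ lies in $[0,1]$, so replacing $(A_\theta,H)$ by $(\tilde A,\tilde H)$ changes the approximation by at most $\zeta$. Lemma \ref{lem:couple} gives the normal version.

To see that the exponent is optimal, take Type 1 with $n_c=N$, $\pi=1/4$, $p_{10}=1/2$, and binary wages in cell 10 with $F(0)=1/4+N^{-1/2}$. The event that $H$ exceeds both $\Delta_0$ and $\hat\Delta_0$ has a positive limiting probability, and on it the remainder is $\Delta_0-\hat\Delta_0$. Since $N^{3/4}(\hat\Delta_0-\Delta_0)\to^d\mathcal N(0,1)$, the remainder is not $o_p(N^{-3/4})$.

\emph{Part (b).} We have $\hat\pi/\pi\to^p1$, and $\hat M(LB)=O_p(N^{-1/2})$ by (a).

\emph{Part (c).} The central limit theorem gives $(\mathsf A,\mathsf H)$. The left and right derivatives of $\Lambda$ at $\pi$ are $Q(\pi)$ and $Q(\pi+)$, so \eqref{eq:lim} follows from (a). The mean of the limit is $\{Q(\pi+)-Q(\pi)\}E\mathsf H_+/\pi$, and for $T\ne12$ we have $\Var\mathsf H>0$ when all $p_c\in(0,1)$. Consistency of $n\widehat{SE}^2$ follows from Lemma \ref{lem:good} with $\eps=N^{-1/4}$, because $n\hat v_\theta$ is a quadratic in $\theta$ with bounded coefficients. \qed

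\subsection{A Gaussian Inequality}

Let $\xi_1,\xi_2$ be independent standard normal variables, with density $\varphi$ and upper tail $\bar\Phi$. The next lemma is the main step in Theorem \ref{thm:2}.

\begin{lemma}\label{lem:gauss}
Let $z\ge1.28$, let $\tau$ be bounded and nondecreasing on $(0,\infty)$, and let $\Psi(h)=\int_0^h\tau$. Then
\[
\Pr\Big(\xi_2>0,\ \xi_1+\Psi(\xi_2)>z\sqrt{1+\tau(\xi_2)^2}\Big)\le\bar\Phi(z).
\]
\end{lemma}

\begin{proof}
Replacing $\tau$ by $\tau_+$ enlarges the event, so assume $\tau\ge0$. By mollification and dominated convergence, we may also assume that $\tau$ is continuously differentiable on $[0,\infty)$. Define
\[
\ell_h(u)=z\sqrt{1+\tau(h)^2}-\Psi(h)-\tau(h)(u-h),\qquad
B(h)=\int_{u\notin[0,h]}\bar\Phi(\ell_h(u))\varphi(u)\,du .
\]
The probability in the lemma is $\int_0^\infty\bar\Phi(\ell_h(h))\varphi(h)\,dh$. Also $B\ge0$ and $B(0)=\bar\Phi(z)$. Write $\tau=\tau(h)$ and $r=(1+\tau^2)^{-1/2}$. Since $\partial_h\ell_h(u)=\tau'(h)(zr\tau+h-u)$,
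\[
B'(h)=-\bar\Phi(\ell_h(h))\varphi(h)+\tau'(h)I(h),\qquad
I(h)=\int_{u\notin[0,h]}(u-h-zr\tau)\,\varphi(\ell_h(u))\varphi(u)\,du .
\]
It suffices to show that $I(h)\le0$, because integrating $B'$ then gives the result.

Let $w=h\tau-\Psi(h)\in[0,h\tau]$ and $u_0=r\tau(z+rw)\ge0$. Completing the square shows that $\varphi(\ell_h(u))\varphi(u)$ is proportional in $u$ to $\varphi((u-u_0)/r)$. Put
\[
a=u_0/r,\qquad x=(h-u_0)/r,\qquad y=x+z\tau .
\]
Substituting $u=u_0+rv$ shows that $I(h)$ has the sign of $\varphi(x)-\varphi(a)-y\{\bar\Phi(x)+\bar\Phi(a)\}$. Moreover $a+x=h/r$ and $ry=h-r^2\tau w\ge r^2h$, so
\begin{equation}\label{eq:ax}
0\le a+x\le(1+\tau^2)\,y .
\end{equation}
We prove that $\varphi(x)-\varphi(a)\le y\bar\Phi(x)$. This is immediate if $a\le|x|$, so let $a>|x|$.

Suppose first that $\tau\le1$. The midpoint of $[x,a]$ is nonnegative, so the normal law restricted to this interval has mean at most the midpoint. By \eqref{eq:ax},
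\[
\varphi(x)-\varphi(a)=\int_x^av\varphi(v)\,dv\le\frac{a+x}2\int_x^a\varphi(v)\,dv\le y\bar\Phi(x).
\]

Suppose now that $\tau>1$. We may assume $y\bar\Phi(x)<\varphi(x)$, since otherwise there is nothing to prove. Then
\[
1.28<z\tau<e(x):=\varphi(x)/\bar\Phi(x)-x.
\]
The normal mean excess function $e$ is decreasing and $e(-0.9)<1.23$, so $x<-0.9$. It follows that $\bar\Phi(x)>0.81$ and $\varphi(x)/\bar\Phi(x)<0.33$. Hence $\tau<(|x|+0.33)/1.28$, which gives $\tau^2<1.15x^2$. For $v\ge0$ we have $v\varphi(v)\le0.242$ and $v^3\varphi(v)\le0.463$. By \eqref{eq:ax},
\[
\varphi(x)-\varphi(a)=\int_{|x|}^av\varphi(v)\,dv\le(a+x)\sup_{v\ge|x|}v\varphi(v)
\le y\sup_{v\ge|x|}(1+1.15v^2)v\varphi(v)\le0.78\,y\le y\bar\Phi(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

\emph{Step 1: the limiting probability.} Take a nondegenerate sequence and write $A=A_{\theta_n}$. Put $t_0=-\Cov(A,H)/\Var H$ and $G=A+t_0H$, so that $G$ and $H$ are uncorrelated. Their standard deviations $\sigma_G$ and $\sigma_H$ are of exact order $n^{-1/2}$, and $t_0$ is bounded. By the Lindeberg theorem, $(G/\sigma_G,H/\sigma_H)\to^d(\xi_1,\xi_2)$. The functions
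\[
\tau_n(h)=\frac{\sigma_H}{\sigma_G}\{Q(\pi+\sigma_Hh)-t_0\}
\]
are nondecreasing and uniformly bounded. By Helly's theorem, every subsequence has a further subsequence along which $\tau_n$ converges to a bounded nondecreasing $\tau$ at all continuity points of $\tau$. We work along such a subsequence. By \eqref{eq:main},
\[
\frac{\hat M(\theta_n)-M(\theta_n)}{\sigma_G}=\frac G{\sigma_G}+\int_0^{H/\sigma_H}\tau_n(h)\,dh+o_p(1).
\]

Next we locate $\hat t$. Extend $\Gamma$ by $\Gamma(v)=v$ outside $[0,1]$. Fix $\eta>0$ and put $v_\pm=\pi+H\pm\eta\sigma_H$. Asymptotic equicontinuity of the uniform empirical process gives $\Gamma(v_\pm)=\hat\pi\pm\eta\sigma_H+o_p(n^{-1/2})$. So $\Gamma(v_-)<\hat\pi<\Gamma(v_+)$ with probability tending to one. Since $\hat F=\Gamma\circ F$, this implies $Q(v_-)\le\hat t\le Q(v_+)$. In other words, $\hat\tau=(\sigma_H/\sigma_G)(\hat t-t_0)$ lies between $\tau_n(H/\sigma_H-\eta)$ and $\tau_n(H/\sigma_H+\eta)$. As $\eta$ is arbitrary and $\tau$ is almost surely continuous at $\xi_2$, we get $\hat\tau\to^d\tau(\xi_2)$, jointly with $(G/\sigma_G,H/\sigma_H)$.

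Because $\Var(A+tH)=\sigma_G^2+(t-t_0)^2\sigma_H^2$, Lemma \ref{lem:good} with $\eps=N^{-1/4}$ gives
\[
\hat s(\theta_n)^2/\sigma_G^2=1+\hat\tau^2+o_p(1).
\]
In part (a), the same holds for $\hat s(\hLB)$ by Theorem \ref{thm:1}(b), and on $\{\hat\pi>0\}$ the event of interest is $\hat M(LB)>z_\alpha\hat s(\hLB)$. Its probability therefore tends to
\[
J=\Pr\Big(\xi_1+\Psi(\xi_2)>z_\alpha\sqrt{1+\tau(\xi_2)^2}\Big),\qquad\Psi(h)=\int_0^h\tau.
\]
Here the boundary of the event has probability zero, as is seen by conditioning on $\xi_2$. In part (b) we have $M(\theta_n)\le0$, so the upper limit of the probability is at most $J$.

\emph{Step 2: upper bounds.} Split $J=J_++J_-$ according to the sign of $\xi_2$. Since $z_\alpha>1.28$, Lemma \ref{lem:gauss} gives $J_+\le\alpha$. Applied to $h\mapsto-\tau(-h)$, it gives $J_-\le\alpha$. This proves (b) and the upper bound for Type 2.

For Types 1 and 4 in part (a), we claim that $t_0=\bar t:=\Lambda(\pi)/\pi$. Indeed, the summand of $A+\bar tH$ in cell 10 is $(Q(R)-\bar t)1[R\le\pi]$. Its summand in cell 01 for Type 1 is $S(\mu_{01}[y]/\pi-Y)$, and its summand in cell 00 for Type 4 is zero. Each has conditional mean zero given the indicators that make up $H$, which proves the claim.

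For $0\le x<\pi$ we have $\Lambda(\pi)\le\pi Q(\pi-x)+x$, so $Q(\pi-x)\ge t_0-x/\pi$. Since $\sigma_H/\pi\to0$, it follows that $\tau\ge0$. On $\{\xi_2<0\}$ we then have $\Psi(\xi_2)\le0$, and the event requires $\xi_1>z_\alpha$. Hence $J_-\le\alpha/2$ and $J\le3\alpha/2$.

\emph{Step 3: sharpness.} Use equal cell sizes, $p_{10}=3/4$, and any $\mu_{11}\ge\mu_{10}$ of mass $7/8$. For a fixed distribution, $\tau$ equals $\tau^-=(\sigma_H/\sigma_G)(Q(\pi)-t_0)$ on $h<0$ and $\tau^+=(\sigma_H/\sigma_G)(Q(\pi+)-t_0)$ on $h>0$. Thus
\[
J_\pm=\Pr\bigg(\pm\xi_2>0,\ \frac{\xi_1+\tau^\pm\xi_2}{\sqrt{1+(\tau^\pm)^2}}>z_\alpha\bigg).
\]

For Types 1 and 4, let $p_{01}=1/4$ and $p_{00}=1/2$, so that $\pi=1/4$, and make women's wages constant. Let $Q$ equal $0$ on $(0,\eta/4]$, $1/2$ on $(\eta/4,1/4]$, and $1$ above. Then $t_0=(1-\eta)/2$, and $\sigma_G/\sigma_H$ is of exact order $\sqrt\eta$. As $\eta\downarrow0$, we get $\tau^-\to0$ and $\tau^+\to\infty$, so $J\to3\alpha/2$.

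For Type 2, write $\delta_y$ for the unit mass at $y$ and let
\[
\mu_{01}=\tfrac14\delta_{1/2},\qquad\mu_{00}=\mu_{01}+\eta\delta_0,\qquad\mu_{10}=\eta\delta_0+(\tfrac34-\eta)\delta_1 .
\]
Then $\pi=\eta$, $LB=0$, $Q(\pi)=0$ and $Q(\pi+)=1$. Cell 00 alone makes the covariance of $(A,H)$ nonsingular. The summands $Sf^\circ_{c,1/2}$ vanish outside events of probability $\eta$, so $n\Var(A+H/2)=O(\eta)$, while $n\sigma_H^2$ stays away from zero. As $\eta\downarrow0$, therefore, $\sigma_G/\sigma_H\to0$ and $t_0\to1/2$. Hence $\tau^\pm\to\pm\infty$ and $J\to2\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:3}}

\emph{Part (a).} With the stated $\eps$, the event $\mathcal E$ and its analogue $\mathcal E'$ for $1-Y$ each fail with probability at most $\beta$. Fix $\theta\in[LB,UB]$. We first show that, for every nonrandom $a\in(4\beta,1)$,
\begin{equation}\label{eq:one}
\Pr\big(\mathcal E,\ \hat M(\theta)>\hat q_{a-4\beta}(\theta)+\rho\big)\le a-2\beta .
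\end{equation}
Let $t_\pm=Q(\pi\pm3\eps)$. On $\mathcal E$, Lemma \ref{lem:good}(ii) gives
\[
Q(\pi-9\eps)\le\hat t_-\le t_-\le\hat t\le t_+\le\hat t_+\le Q(\pi+9\eps).
\]
By \eqref{eq:dom}, $M(\theta)\le0$ and Lemma \ref{lem:couple}, on $\mathcal E$ we have $\hat M(\theta)\le K+\zeta$, where $K=\max_\pm(\tilde A+t_\pm\tilde H)$. Let $q^\circ$ be the $1-a+3\beta$ quantile of $K$, which is nonrandom.

Now hold fixed a sample in $\mathcal E$. Let $\Sigma_1$ be the covariance matrix of $(\tilde A+t\tilde H,\tilde A+t'\tilde H)$ evaluated at $(t,t')=(\hat t_-,\hat t_+)$, and let $\Sigma_2$ be the estimated matrix that defines $\hat q$. Since $[t_-,t_+]\subset[\hat t_-,\hat t_+]$ and $\tilde A+t\tilde H$ is affine in $t$, $K$ is stochastically smaller than the larger coordinate of $\Sigma_1^{1/2}\xi$, where $\xi=(\xi_1,\xi_2)$. Lemma \ref{lem:good}(iii) gives $\|\Sigma_1-\Sigma_2\|\le264\eps/N$ in operator norm.

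For positive semidefinite matrices, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). Also $\Pr(\|\xi\|^2>2\log(1/\beta))=\beta$. Therefore, on $\mathcal E$,
\[
q^\circ\le\hat q_{a-4\beta}(\theta)+23\sqrt{\eps\log(1/\beta)/N}.
\]
The event in \eqref{eq:one} thus implies $K>q^\circ$ or $\zeta>\omega/\sqrt\beta$. These have probabilities at most $a-3\beta$ and $\beta$, which proves \eqref{eq:one}. The same bound holds for the reflected data.

Let $W=\pi(UB-LB)=-M(\theta)-M'(-\theta)$. On $\mathcal E\cap\mathcal E'$, Lemma \ref{lem:good}(i) gives $|\hat W-W|\le18\eps$. If $W\le18\eps$, then $\hat a=\alpha/2$ on that event, and
\[
\Pr(\theta\notin CS)\le2(\alpha/2-2\beta)+2\beta\le\alpha.
\]
If $W>18\eps$, one of $M(\theta)$ and $M'(-\theta)$ is below $-9\eps$. Its estimate is then negative on $\mathcal E\cap\mathcal E'$. The critical values are nonnegative because $\hat a<1/2$, so the corresponding inequality in $CS$ holds. The other inequality can fail only if it fails with $\hat a=\alpha$. Hence $\Pr(\theta\notin CS)\le(\alpha-2\beta)+2\beta=\alpha$.

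\emph{Part (b).} The estimated variances are at most $12/N$ and $\hat a-4\beta\ge\alpha/4$. So the critical values, including $\rho$, are at most $C_\alpha/\sqrt N$. For $\theta\in CS$,
\[
\pi(LB-\theta)=M(\theta)\le\frac{C_\alpha}{\sqrt N}+3\sum_c\sup_y|(\hat\mu_c-\mu_c)([0,y])|.
\]
The sum has expectation $O(N^{-1/2})$ by Massart's inequality. The upper side is symmetric, and $\mathrm{ex}(CS)\le2$.

\emph{Part (c).} Since $\hat W\to^pW>0$, we have $\hat a=\alpha$ with probability tending to one. By Lemma \ref{lem:good}(ii), $\hat t_-\to^pQ(\pi)$ and $\hat t_+\to^pQ(\pi+)$. By (iii), $n\Sigma_2$ converges in probability to the covariance matrix of the pair in \eqref{eq:lim}, uniformly over $\theta$ in any shrinking neighborhood of $LB$.

The larger coordinate of a centered normal pair is either identically zero or has a distribution function that is at most $1/2$ at zero and is continuous and strictly increasing on $[0,\infty)$. So its quantiles above $1/2$ are continuous in the covariance and the level. Since $\sqrt n\rho\to0$, we get $\sqrt n\{\hat q_{\hat a-4\beta}(\theta)+\rho\}\to^p\pi q$, uniformly over such neighborhoods. There the second inequality in $CS$ holds with probability tending to one, and the first reads $\theta\ge\hLB-(q+o_p(1))/\sqrt n$. By the bound on the critical values in (b), no point of $CS$ lies more than $O_p(n^{-1/2})$ below $\hLB$. The claims now follow from \eqref{eq:lim}.

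\emph{Part (d).} Let $N$ be so large that $132\eps\le\lambda/2$. On $\mathcal E$, the diagonal entries of $\Sigma_2$ are at least $\lambda/(2N)$, so the larger coordinate has density at most $\sqrt{2N/\lambda}$. With $\eta=\rho\sqrt{2N/\lambda}$, this gives $\hat q_{a-4\beta}\ge\hat q_{a+\eta-4\beta}+\rho$ whenever $a+\eta<1$. Repeat the proof of (a), using \eqref{eq:one} at level $a+\eta$. The non-coverage probability is at most $\alpha+2\eta$. \qed

\subsection{Proof of Proposition \ref{prop:opt}}

\emph{Part (a).} Let $g_c$ be the centered version of $Sf_{c,t}$ at $t=Q(\pi)$ and $\theta=LB$. At this $t$ we have $Sf_{c,t}=Sf^\circ_{c,t}$, so $\pi^2\sigma^2=\sum_cEg_c^2/e_c$. Fix $x'>x$, and let $P_n$ multiply the law of cell $c$ by
\[
1-\frac{x'g_c}{\pi\sigma^2e_c\sqrt n}.
\]
The $g_c$ are bounded and the restrictions are slack, so $P_n$ belongs to the model for large $n$, by Proposition \ref{prop:id}.

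Under $P_n$, the function $m(t,LB)$ falls by
\[
\frac{x'}{\pi\sigma^2\sqrt n}\sum_c\frac{\Cov(Sf_{c,t},g_c)}{e_c}.
\]
This is continuous in $t$ and equals $x'\pi/\sqrt n$ at $Q(\pi)$, the unique maximizer of $m(\cdot,LB)$. The lower bound under $P_n$ is therefore $LB_n=LB-(x'+o(1))/\sqrt n$. For large $n$, the event $\{\inf C_n>LB-x/\sqrt n\}$ implies $LB_n\notin C_n$, so its $P_n$-probability is at most $\alpha$.

Under the original distribution, the log likelihood ratio converges to $\mathcal N(-x'^2/(2\sigma^2),x'^2/\sigma^2)$. The Neyman--Pearson lemma then bounds the upper limit of the probability of the event by $\Phi(x'/\sigma-z_\alpha)$. Let $x'\downarrow x$. Attainment follows from Theorems \ref{thm:1}(c) and \ref{thm:3}(c).

\emph{Part (b).} Let $P$ have $\mu_{01}=(\delta_0+\delta_1)/8$, $\mu_{00}=\mu_{01}+\pi\delta_0$, and any $\mu_{10}\le\mu_{11}$ with $p_{10}\ge1/2$. Let $P'$ move mass $\gamma=\min\{\pi,1/(16\sqrt N)\}$ of $\mu_{00}$ from $0$ to $1$. Both belong to the model, and the lower bound under $P'$ is $LB-\gamma/\pi$.

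The $\chi^2$ divergence for one observation in cell 00 is at most $16\gamma^2$. So the Kullback--Leibler divergence between the samples is at most $1/16$, and by Pinsker's inequality their total variation distance is below $1/4$. Under $P$, the set $C_n$ therefore contains $LB-\gamma/\pi$ with probability at least $1-\alpha-1/4>1/4$. \qed

\end{document}
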